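# Topological Entropy and the Size of Residual Certificates for Neural KKL Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified error bounds for neural Kazantzis–Kravaris/Luenberger (KKL) observers rest on a verified bound $\varepsilon$ for the PDE residual of the encoder. We study how the size of this verification grows as $\varepsilon\to0$. The setting is a smooth system on a compact forward-invariant subset of $\mathbb R^n$, with topological entropy $h_{\rm top}$, and a real diagonal filter with slowest decay rate $\lambda$. A certificate covers the region by semialgebraic cells and encloses the encoder by a polynomial on each, with cells and polynomials of arbitrary but fixed complexity.

For every $\delta>0$, some encoders have certificates with $O(\varepsilon^{-h_{\rm top}/\lambda-\delta})$ cells. After an arbitrarily small random smooth perturbation of the output, almost surely no encoder achieves an exponent below $h_{\rm top}/\lambda$. For each given backward distinguishable output and almost every $\lambda$, the exponent is at least $h_{\rm top}/\lambda$ for boxes and at least $h_{\rm top}/(n\lambda)$ for general cells. Under these last assumptions, tanh encoders with $L$ hidden layers and polynomially bounded weights have size exponent at least $h_{\rm top}/(nL\lambda)$, however they are verified. An exponent $O(1/(L\lambda))$ is attainable for $L\ge2$.

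## I. Introduction

Feedback and monitoring often require state variables that no sensor reports, and an *observer* reconstructs them from the output. KKL observers extend Luenberger's linear construction [1] to nonlinear systems [2]. They pass the output through a stable linear filter, whose state converges to a function of the plant state. This function solves a partial differential equation (PDE), and a left-inverse of it gives the estimate. Under backward distinguishability, it is injective for generic, sufficiently fast filters of sufficiently large dimension [3], [4].

The transformation is rarely available in closed form, so it is commonly learned, either from simulations [5] or with a physics-informed loss [6]. Berin-Costain, Wang, Morris and Liu [7] made this approach verifiable. They bound the estimation error in terms of the worst-case PDE residual, a Lipschitz constant and a reconstruction error, and they certify these quantities over boxes with a neural-network verifier. Their examples are planar and use encoders with seven or eight hidden layers. They leave tighter certification and higher-dimensional systems as future work.

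This raises the question of what an accurate certificate must cost, and how much of that cost better networks and verifiers can remove. Earlier results address related questions. Andrieu et al. [8] give upper bounds on decoder size for high-gain filters. Slow filters are known to produce nonsmooth transformations [9], [10], but nonsmoothness alone does not make adaptive approximation expensive. Oscillation and entropy give depth separations for networks approximating interval maps [11], [12]. Entropy also governs the data rate needed for estimation [13]. We know of no earlier lower bound on the size of a KKL encoder or of its certificate in terms of the plant dynamics.

This paper shows that, for verification by piecewise polynomial enclosures, the governing exponent is

$$\frac{\text{topological entropy of the plant}}{\text{slowest decay rate of the filter}}.$$

For smooth systems on compact forward-invariant sets and real diagonal filters, this exponent is always attainable, and it is optimal for typical outputs. No hyperbolicity is assumed, and the state dimension does not appear. For a prescribed backward distinguishable output, we prove lower bounds at almost every pole. These include a bound on the size of tanh encoders of bounded depth that does not depend on the verifier.

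Our size measure is related to Yomdin's semialgebraic complexity of functions [14], and the upper bound uses Yomdin–Gromov theory. The lower bounds show that an accurate encoder must resolve the past of the plant for a time close to $\lambda^{-1}\log(1/\varepsilon)$, and that one polynomial piece can resolve only a few such pasts.

## II. Preliminaries

### A. KKL Observers

Consider
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathcal X\subset\mathbb R^n,\quad y\in\mathbb R^{n_y},\tag{1}$$
and the filter $\dot{\hat z}=A\hat z+By$. As in the experiments of [7], we take
$$A=-\operatorname{diag}(\lambda_1,\dots,\lambda_m)\otimes I_{n_y},\qquad B=\mathbf 1_m\otimes I_{n_y},\qquad \lambda:=\min_i\lambda_i>0.$$

An *encoder* is any $C^1$ map $\hat{\mathcal T}:\mathbb R^n\to\mathbb R^{mn_y}$. With $L_f$ denoting the derivative along $f$, its residual is
$$\mathcal R:=L_f\hat{\mathcal T}-A\hat{\mathcal T}-Bh,\qquad \bar{\mathcal R}:=\sup_{\mathcal X}\|\mathcal R\|.$$
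Let $\hat x$ be obtained from $\hat z$ by a decoder with Lipschitz constant $\mathcal L$, which inverts $\hat{\mathcal T}$ on $\mathcal X$ with error at most $\mathcal E$. The noise-free bound of [7] is
$$\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\le \mathcal L\bar{\mathcal R}/\lambda+\mathcal E.\tag{2}$$

### B. Assumptions and Known Results

The first assumption holds throughout.

**Assumption 1.** The maps $f$ and $h$ are $C^\infty$, and $\mathcal X$ is nonempty, compact and forward invariant.

After a cutoff away from $\mathcal X$, we may suppose that $f$ and $h$ have compact support. Let $\varphi_t$ be the flow, and set
$$\Omega:=\bigcap_{t\ge0}\varphi_t(\mathcal X),\qquad y_s:=h\circ\varphi_{-s},\qquad d_t(x,x'):=\max_{0\le s\le t}\|\varphi_{-s}x-\varphi_{-s}x'\|.$$
The set $\Omega$ is compact and invariant in both time directions. Let $\Lambda>0$ be a Lipschitz constant of $f$. The variational equations and Grönwall's inequality give
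$$\|D^k\varphi_{-s}\|+\|D^ky_s\|\le C_ke^{k\Lambda s},\qquad k\ge1,\ s\ge0.\tag{3}$$
The letter $C$ denotes constants that do not depend on $t$ or $\varepsilon$.

The second assumption is used only where stated.

**Assumption 2** (*Backward distinguishability on $\Omega$*). For distinct $x,x'\in\Omega$, there is $s\ge0$ with $y_s(x)\ne y_s(x')$.

Let $h_{\rm top}$ be the topological entropy of $\varphi_1$ on $\mathcal X$, which equals that of $\varphi_{-1}$ on $\Omega$ [15]. A set is *$(t,\delta_0)$-separated* if its points are at mutual $d_t$-distance at least $\delta_0$. For every $\delta>0$ there is $\delta_0>0$ such that, for all large $t$, the set $\Omega$ contains a $(t,\delta_0)$-separated set $Z_t$ with
$$|Z_t|=\lceil e^{(h_{\rm top}-\delta)t}\rceil.\tag{4}$$

We use Warren's bound, in the form given in [16]: $s$ polynomials of degree at most $r$ in $k$ variables have at most $C(k,r)s^k$ sign patterns in $\{-,0,+\}^s$. We also use the following reparametrization theorem.

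**Theorem 1** (*Yomdin [17], Gromov [18]; see Buzzi [19]*). *Let $g$ be a $C^\infty$ self-map of a compact $n$-manifold, and let $\eta>0$. There are $\delta_1,C>0$ such that every set*
$$\{x:\operatorname{dist}(g^jx,g^jc)\le\delta_1,\ 0\le j\le k\}$$
*is covered by the images of at most $Ce^{\eta k}$ maps $\sigma$ defined on $[0,1]^n$, with $g^j\circ\sigma$ being $C$-Lipschitz for all $0\le j\le k$.*

Apply this to $\varphi_{-1}$ on a large torus and subdivide $[0,1]^n$. For all $t\ge0$ and $0<\rho\le1$, we obtain:
$$\text{a set of $d_t$-diameter}\le\delta_1\text{ splits into at most }Ce^{\eta t}\rho^{-n}\text{ sets of $d_t$-diameter}\le\rho.\tag{5}$$

## III. Size of a Residual Certificate

### A. Certificates and Main Results

An *$r$-cell* is a subset of $\mathbb R^n$ defined by at most $r$ polynomial inequalities, strict or not, of degree at most $r$.

**Definition 1.** An *$(\varepsilon,r)$-certificate of size $N$* for an encoder $\hat{\mathcal T}$ consists of $r$-cells $\mathcal C_1,\dots,\mathcal C_N$ covering $\mathcal X$, and polynomial maps $p_i,q_i$ of degree at most $r$, such that on $\mathcal C_i\cap\mathcal X$,
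$$\|\hat{\mathcal T}-p_i\|\le\varepsilon,\qquad \|L_f\hat{\mathcal T}-q_i\|\le\varepsilon,\qquad \|q_i-Ap_i-Bh\|\le\varepsilon.$$

Such a certificate proves $\bar{\mathcal R}\le(2+\|A\|)\varepsilon$. Up to a constant factor in $\varepsilon$, one is produced by any branch-and-bound verifier that encloses the terms of the residual separately by intervals, affine bounds or Taylor models, and then combines the enclosures. The size is the number of leaves.

Let $N_r(\varepsilon)$ be the least size over *all* encoders, and define
$$\alpha:=\inf_r\ \limsup_{\varepsilon\to0}\frac{\log N_r(\varepsilon)}{\log(1/\varepsilon)}.$$
Define $\alpha_{\rm box}$ in the same way, with axis-aligned boxes as cells. These exponents measure the cost that remains after optimizing both the encoder and the order of the enclosures.

To define typical outputs, fix a smooth $b:\mathbb R^n\to[0,1]$ that equals $1$ for $\|x\|\le\sqrt n$ and $0$ for $\|x\|\ge2\sqrt n$. For any amplitude $c_0>0$, let
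$$\xi(x):=c_0\sum_{k\ge1}2^{-k^2}\sum_{z\in\mathbb Z^n}U_{k,z}\,b(2^kx-z),\tag{6}$$
where the $U_{k,z}$ are independent and uniform on $[-1,1]$. Every realization is smooth, with $\|\xi\|_{C^j}\le c_0C_j$ for all $j$. This way of expressing genericity is that of prevalence [20].

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) For every output and every choice of poles, $\alpha\le h_{\rm top}/\lambda$.*

*(b) Fix any output and any poles, and add $\xi$ to the first component of the output. Then, almost surely,*
$$\alpha=h_{\rm top}/\lambda.$$
*Moreover, almost surely, $N_r(\varepsilon)\ge\varepsilon^{-h_{\rm top}/\lambda+o(1)}$ as $\varepsilon\to0$ for every $r$.*

*(c) Fix an output satisfying Assumption 2. There is a Lebesgue null set $\mathcal N\subset(0,\infty)$ such that, whenever $\lambda\notin\mathcal N$,*
$$\alpha_{\rm box}\ge\frac{h_{\rm top}}{\lambda},\qquad \frac{h_{\rm top}}{n\lambda}\le\alpha\le\frac{h_{\rm top}}{\lambda}.$$
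*In particular, for these poles, $\alpha=0$ if and only if $h_{\rm top}=0$.*

The next result does not involve a verifier. Consider feedforward tanh encoders with at most $L$ hidden layers, an affine output layer, and weights bounded by $\varepsilon^{-k}$. Let $W_{L,k}(\varepsilon)$ be the least number of neurons in such an encoder with $\bar{\mathcal R}\le\varepsilon$, and set
$$\beta_L:=\inf_k\ \limsup_{\varepsilon\to0}\frac{\log W_{L,k}(\varepsilon)}{\log(1/\varepsilon)}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For $\lambda$ outside a null set and every $L\ge2$,*
$$\frac{h_{\rm top}}{nL\lambda}\le\beta_L\le\frac{n\Lambda}{\lfloor L/2\rfloor\lambda}.$$
*The lower bound also holds for $L=1$. The upper bound holds for every $\lambda$ and does not need Assumption 2.*

Thus, when the entropy is positive, the best algebraic convergence order of the residual is comparable to $L\lambda$, although the plant is infinitely smooth.

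For the proofs, define
$$T_\mu:=\int_0^\infty e^{-\mu s}y_s\,ds,\qquad \mathcal T:=(T_{\lambda_1},\dots,T_{\lambda_m}),\qquad \mathcal T^t:=\int_0^te^{As}By_s\,ds.$$
Integration by parts gives
$$L_f\mathcal T^t-A\mathcal T^t-Bh=-e^{At}By_t.\tag{7}$$

**Proposition 1.** *Every encoder satisfies $\|\hat{\mathcal T}-\mathcal T\|\le\bar{\mathcal R}/\lambda$ on $\Omega$. If $\Omega$ has at least two points and the right-hand side of (2) is at most a sufficiently small $\varepsilon$, then $\bar{\mathcal R}\le C\varepsilon$.*

*Proof.* Along a complete trajectory in $\Omega$, the difference $e=\hat{\mathcal T}-\mathcal T$ is bounded and satisfies $\dot e=Ae+\mathcal R$. Hence $e(x)=\int_0^\infty e^{As}\mathcal R(\varphi_{-s}x)\,ds$, which gives the first claim.

Fix distinct $x,x'\in\Omega$. Then
$$\|x-x'\|\le2\mathcal E+\mathcal L\big(\|\mathcal T(x)-\mathcal T(x')\|+2\bar{\mathcal R}/\lambda\big)\le2\varepsilon+C\mathcal L.$$
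So $\mathcal L$ is bounded away from zero for small $\varepsilon$, and $\bar{\mathcal R}\le\lambda\varepsilon/\mathcal L\le C\varepsilon$. ∎

**Remark 1.** By Proposition 1, our lower bounds also hold when $\varepsilon$ is the certified estimation error in (2). Some outputs or poles must be excluded from these bounds. If $h=\prod_i(\lambda_i+L_f)g$ with $g$ smooth, then $\mathcal T$ is smooth and $\alpha=0$, whatever the entropy.

**Remark 2.** Theorem 2 counts cells and does not count the work done within a cell. It does not cover verifiers that exploit cancellation between the terms of the residual without enclosing the encoder, whereas Theorem 3 applies to every verifier. Neither theorem restricts observers that feed the residual back, such as [21], since these do not need $\bar{\mathcal R}\to0$. The lower bounds in Theorem 2(c) and Theorem 3 concern upper limits, so they hold along a sequence of tolerances tending to zero.

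### B. Construction of Certificates

We first show that the past outputs are nearly polynomial on sets of exponentially small $d_t$-diameter. Such sets also appear in the theory of neutralized entropy [22].

**Proposition 2.** *Given $a,M>0$, there is $r$ with the following property for all large $t$. For every $s\in[0,t]$ and $c\in\mathbb R^n$, the set $\{x:d_s(x,c)\le e^{-at}\}$ lies in an $r$-cell on which*
$$\|y_u-p_u\|\le e^{-Mt},\qquad 0\le u\le s.$$
*Here the $p_u$ are polynomials of degree at most $r$ that depend piecewise continuously on $u$.*

*Proof.* Fix an integer $J\ge2\Lambda/a$, and put $\rho=e^{-at}$, $\tau=t/J$ and $c_j=\varphi_{-j\tau}c$. For $0\le v\le\tau$, let $F_j$ and $H_{j,v}$ be the Taylor polynomials of degree $k$ of $\varphi_{-\tau}$ and $y_v$ at $c_j$. By (3), their errors on the ball of radius $2\rho$ about $c_j$ are at most
$$\theta:=C(2\rho e^{\Lambda\tau})^{k+1}\le Ce^{-a(k+1)t/2}.$$

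Define $P_0(x)=x$, $P_{j+1}=F_j\circ P_j$, and
$$\mathcal C:=\{x:\|P_j(x)-c_j\|^2\le4\rho^2,\ 0\le j\le s/\tau\}.$$
Write $e_j=\|P_j(x)-\varphi_{-j\tau}x\|$. If $x$ satisfies the inequality with index $j$, then $e_{j+1}\le e^{\Lambda\tau}e_j+\theta$. Therefore $e_j\le Je^{\Lambda t}\theta$ whenever the inequalities with smaller indices hold.

Choose $k$ so that $e^{2\Lambda t}\theta=o(e^{-(a+M)t})$. If $d_s(x,c)\le\rho$, induction on $j$ gives $e_j\le\rho$ and $x\in\mathcal C$.

For $u=j\tau+v\le s$ with $0\le v<\tau$, take $p_u=H_{j,v}\circ P_j$. On $\mathcal C$ its error is at most $\theta+Ce^{\Lambda\tau}e_j\le e^{-Mt}$. The number of inequalities and all degrees are bounded in terms of $J$ and $k$. ∎

Backward trajectories may leave $\mathcal X$. The next proposition ensures that the dynamics outside $\mathcal X$ add little entropy.

**Proposition 3.** *For every $\eta>0$, there is a smooth compactly supported vector field that equals $f$ on $\mathcal X$ and whose flow has topological entropy at most $h_{\rm top}+\eta$.*

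*Proof.* Choose smooth $\chi_i:\mathbb R^n\to[0,1]$, equal to $1$ on $\mathcal X$ and supported within distance $1/i$ of $\mathcal X$. Suppose that no $\chi_if$ has the required property. By the variational principle, each of these flows has an ergodic measure $\nu_i$ of entropy greater than $h_{\rm top}+\eta$. This measure is carried by $\{\chi_i>0\}$, since the complement consists of equilibria.

On that set, the flow of $f$ is the time change of the flow of $\chi_if$ by the clock $\int\chi_i\,ds$. By the ergodic theorem, the clock diverges in both time directions $\nu_i$-almost everywhere. Hence
$$\nu_i':=\chi_i\nu_i\Big/\int\chi_i\,d\nu_i$$
is invariant under $\varphi_t$. By Abramov's formula for time changes [23], its entropy is that of $\nu_i$ divided by $\int\chi_i\,d\nu_i\le1$.

A weak limit point of the $\nu_i'$ is invariant and supported on $\mathcal X$. Entropy is upper semicontinuous in the measure for $C^\infty$ maps [24], so this limit has entropy at least $h_{\rm top}+\eta$. This contradicts the variational principle on $\mathcal X$. ∎

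*Proof of Theorem 2(a).* Fix $\eta,a>0$, and replace $f$ by the field of Proposition 3. This does not change any residual on $\mathcal X$. Let $\delta_1$ be as in (5) for the new field.

For large $t$, the definition of entropy gives a cover of $\mathcal X$ by $e^{(h_{\rm top}+2\eta)t}$ sets of $d_t$-diameter at most $\delta_1$. By (5), there is then a cover by
$$N\le Ce^{(h_{\rm top}+3\eta+na)t}$$
sets of $d_t$-diameter at most $e^{-at}$. Apply Proposition 2 to each set, with $s=t$ and $M=\lambda$.

Take the encoder $\hat{\mathcal T}=\mathcal T^t$, and on each cell put
$$p=\int_0^te^{Au}Bp_u\,du,\qquad q=Ap+Bp_0.$$
By (7), the three errors in Definition 1 are at most $Ce^{-\lambda t}$. The choice $t=\lambda^{-1}\log(C/\varepsilon)$ gives $\alpha\le(h_{\rm top}+3\eta+na)/\lambda$. Now let $\eta,a\to0$. ∎

**Remark 3.** Tanh networks are dense in $C^1$ on compact sets, so the encoder in this proof may be replaced by a tanh network with the same cells. The order $r$ in the construction grows quickly as the exponent approaches $h_{\rm top}/\lambda$.

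### C. Lower Bound for Typical Outputs

A large separated set contains several trajectories that each visit a place the previous ones avoid. Perturbing the output at these places changes the values of $T_\lambda$ in independent ways.

**Proposition 4.** *Fix $\delta,\delta_0>0$ and an integer $Q$. For large $t$, let $k=\lceil t^{1/3}\rceil$ and $\rho=2^{-k}$. Every $(t,\delta_0)$-separated set $S\subset\Omega$ with $|S|>e^{\delta t}$ contains points $x_1,\dots,x_Q$ with the following property. For each $j$, there is $s_j\in[0,t]$ such that $\varphi_{-s_j}x_j$ is at distance greater than $4\sqrt n\rho$ from*
$$\Gamma_{j-1}:=\{\varphi_{-s}x_i:i<j,\ 0\le s\le2t\}.$$

*Proof.* Choose the points successively, starting with any $x_1\in S$. If the process stops early, then every backward segment of duration $t$ starting in $S$ stays within $4\sqrt n\rho$ of some $\Gamma_j$ with $j<Q$.

Let $F>0$ bound $\|f\|$. Cut $\Gamma_j$ into at most $Ct$ orbit arcs of duration at most $\delta_0/(4F)$. Two points on the same arc stay within $\delta_0/4$ of each other for all time. Define $\tau$ by $4\sqrt n\rho e^{\Lambda\tau}=\delta_0/4$, so that $\tau\ge t^{1/3}/C$.

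For $x\in S$ and each integer $0\le i\le t/\tau$, record an arc within $4\sqrt n\rho$ of $\varphi_{-i\tau}x$. Two points with the same record have $d_t$-distance at most $3\delta_0/4$, so they coincide. Thus $|S|\le(Ct)^{t/\tau+1}=e^{o(t)}$, a contradiction. ∎

*Proof of Theorem 2(b).* By part (a), we need only the lower bound, and we may assume $h_{\rm top}>0$. Fix $r$ and $0<\delta<\min(\lambda,h_{\rm top}/2)$. Let $D$ be the dimension of the space of scalar polynomials of degree at most $r$. Let $T$ be the first component of $T_\lambda$ for the perturbed output.

For large integer $t$, fix $Z_t$ as in (4). Call the intersection of $Z_t$ with an $r$-cell a *trace*. Each point of $Z_t$ defines a linear form in the $D$ coefficients of a polynomial. By Warren's bound, there are at most $(C|Z_t|^D)^r\le e^{Pt}$ traces, with $P$ independent of $t$. Choose an integer $Q>D$ with
$$\delta Q/2\ge(\lambda+\delta)D+P+1.$$

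Fix a trace $S$ with $|S|>e^{\delta t}$, and take $k,\rho,x_j,s_j$ from Proposition 4. These choices do not depend on $\xi$. Let $z_j\in\mathbb Z^n$ be nearest to $2^k\varphi_{-s_j}x_j$, and put $b_j(x)=b(2^kx-z_j)$. Then $b_j$ vanishes on $\Gamma_{j-1}$, while $b_j(\varphi_{-s}x_j)=1$ for $s_j\le s\le s_j+\rho/C$. In particular, the $z_j$ are distinct. The matrix
$$M_{ij}:=\int_0^{2t}e^{-\lambda s}b_j(\varphi_{-s}x_i)\,ds$$
is triangular, with $M_{jj}\ge\rho e^{-\lambda t}/C$.

Let $v\in\mathbb R^Q$ list the values $T(x_i)$, with the defining integral truncated at $2t$. Condition on all variables in (6) except $U=(U_{k,z_j})_{j\le Q}$. Then $v$ is a constant vector plus $c_02^{-k^2}MU$. Since $k^2=o(t)$, its conditional density is at most $e^{(\lambda+\delta/2)Qt}$ for large $t$. Also, $v$ lies in a fixed bounded cube.

Suppose that $T$ is within $e^{-(\lambda+\delta)t}$ of a polynomial of degree at most $r$ on $S$. The truncation error is $O(e^{-2\lambda t})$, so $v$ is within $Ce^{-(\lambda+\delta)t}$ of a deterministic subspace of dimension at most $D$. This event has probability at most
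$$Ce^{(\lambda+\delta/2)Qt}e^{-(\lambda+\delta)(Q-D)t}\le Ce^{-(P+1)t}.$$

Sum over traces and apply the Borel–Cantelli lemma. Almost surely, for all large integers $t$, every trace on which $T$ has such an approximation contains at most $e^{\delta t}$ points.

By Proposition 1, an $(\varepsilon,r)$-certificate approximates $T$ within $C\varepsilon$ on the trace of each of its cells. Let $t$ be the largest integer with $C\varepsilon\le e^{-(\lambda+\delta)t}$. Then $N_r(\varepsilon)\ge e^{(h_{\rm top}-2\delta)t}$, so
$$\liminf_{\varepsilon\to0}\frac{\log N_r(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{h_{\rm top}-2\delta}{\lambda+\delta}.$$
Intersect these almost sure events over all $r$ and over a sequence $\delta\to0$. ∎

### D. Lower Bound for a Given Output

We now keep the output fixed and vary the pole. Fix an interval $I=[\lambda_-,\lambda_+]\subset(0,\infty)$. We call $\mu_1<\dots<\mu_K$ in $I$ *$\zeta$-spread* if consecutive gaps are at least $\zeta/K$, where $0<\zeta\le\lambda_+$.

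The first step is a quantitative uniqueness theorem for the Laplace transform. It uses the contour from Newman's Tauberian argument [25].

**Proposition 5.** *Given $I$ and $\zeta,c,H>0$, there are $b_1,b_2>0$ such that the following holds for all large $w$. Let $g:[0,\infty)\to\mathbb R$ satisfy $|g|,|g'|\le H$, and let $G$ be its Laplace transform. If $|G|\le e^{-b_2w}$ at $K=\lceil b_1w\rceil$ points that are $\zeta$-spread in $I$, then $|g|\le c$ on $[0,w]$.*

*Proof.* We may assume $H=1$ and $c\le1$. Set
$$R=25/c^2,\qquad \theta=\min\{1/2,\lambda_-/(2R)\},\qquad b_1=4(R+\lambda_+)^2/\lambda_-.$$
Choose $b_2$ so that $\Delta:=K(4e\lambda_+/\zeta)^Ke^{-b_2w}$ satisfies $\Delta e^{Rw}\to0$ as $w\to\infty$.

Fix $z$ with $|z|=R$ and $\sigma:=\operatorname{Re}z>0$. On the half-plane $\operatorname{Re}u>\theta\sigma$, we have $|G|\le1/(\theta\sigma)$. The Blaschke factors of this half-plane at the given points are
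$$B_j(u)=\frac{u-\mu_j}{u+\mu_j-2\theta\sigma}.$$
They satisfy
$$\prod_{j\ne i}|B_j(\mu_i)|\ge(i-1)!\,(K-i)!\Big(\frac{\zeta}{2\lambda_+K}\Big)^{K-1}\ge\Big(\frac{\zeta}{4e\lambda_+}\Big)^{K-1}.$$
Hence the interpolant
$$G_*:=\sum_iG(\mu_i)\prod_{j\ne i}\frac{B_j}{B_j(\mu_i)}$$
is bounded by $\Delta$ on the half-plane. Moreover,
$$1-|B_j(z)|^2=\frac{4(\sigma-\theta\sigma)(\mu_j-\theta\sigma)}{|z+\mu_j-2\theta\sigma|^2}\ge\frac{\sigma\lambda_-}{(R+\lambda_+)^2},$$
so $\prod_j|B_j(z)|\le e^{-2w\sigma}$. The function $G-G_*$ vanishes at every $\mu_j$, and dividing it by $\prod_jB_j$ preserves its supremum norm. Therefore
$$|G(z)|\le\frac{e^{-2w\sigma}}{\theta\sigma}+2\Delta.\tag{8}$$

For $0\le s\le w$, let $G_s(z)=\int_0^se^{-zu}g(u)\,du$, which is entire. Cauchy's formula gives
$$\int_0^sg(u)\,du=\frac1{2\pi i}\oint_{|z|=R}G_s(z)e^{zs}\Big(1+\frac{z^2}{R^2}\Big)\frac{dz}z.$$
On the circle, $|(1+z^2/R^2)/z|=2|\sigma|/R^2$. On its left half, $|G_s(z)e^{zs}|\le1/|\sigma|$. On its right half, $|(G_s-G)(z)e^{zs}|\le1/\sigma$. These two terms contribute at most $2/R$ in total.

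By (8), the remaining integrand on the right half is at most
$$2R^{-2}\big(\theta^{-1}e^{-w\sigma}+2R\Delta e^{Rw}\big).$$
Its integral tends to zero as $w\to\infty$. Thus $|\int_0^sg|\le3/R$ for all $s\le w$, once $w$ is large.

If $|g|>c$ at some point of $[0,w]$, then $g$ has constant sign and $|g|\ge c/2$ on a subinterval of length $c/2$. This gives $c^2/4\le6/R$, contrary to the choice of $R$. ∎

A single application of Proposition 5 reaches only a fraction of the horizon $\lambda^{-1}\log(1/\varepsilon)$. To reach nearly all of it, we subtract the part of the past that is already resolved and repeat.

**Proposition 6.** *Suppose Assumption 2 holds. Fix $I$, an integer $r$, and $\zeta,\delta,\delta_0>0$. There is $b_0>0$ such that the following holds for large $t$ and $K=\lceil b_0t\rceil$. Let $S\subset\Omega$ be $(t,\delta_0)$-separated, and let $\mu_1,\dots,\mu_K$ be $\zeta$-spread in $I$. If each $T_{\mu_i}$ is within $e^{-(\lambda_++\delta)t}$ on $S$ of a polynomial of degree at most $r$, then $|S|\le e^{\delta t}$.*

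*Proof.* We choose the constants in the following order.

1. Take $\delta_1$ from (5), with $\eta=\delta/3$.
2. By Assumption 2 and compactness, choose $w_0,c>0$ such that, for $x,x'\in\Omega$,
$$\sup_{0\le u\le w_0}\|y_u(x)-y_u(x')\|\le3c\quad\Longrightarrow\quad\|x-x'\|\le\delta_1.\tag{9}$$
3. Let $H$ bound $\|h\|$ and $\|L_fh\|$, and take $b_1,b_2$ from Proposition 5.
4. Fix an integer $J\ge4b_2/\delta$, and set $b_0=2b_1/J$ and $a=\delta/(3n(J+1))$.
5. Take $r'\ge r$ from Proposition 2, with this $a$ and $M=\lambda_++\delta$.

Write $\tau=t/J$ and $\rho=e^{-at}$. We split $S$ in stages, so that each piece at stage $j$ has $d_{j\tau}$-diameter at most $\rho$. At stage $0$, at most $C\rho^{-n}$ pieces are needed.

Let $S'$ be a piece at stage $j<J$, and let $s=j\tau$. We work in the space of $\mathbb R^{n_y}$-valued functions on the finite set $S'$, with the supremum norm. Let $V$ be the subspace of restrictions of polynomials of degree at most $r'$. Proposition 2 gives $\operatorname{dist}(y_u,V)\le e^{-(\lambda_++\delta)t}$ for $u\le s$. The identity
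$$T_\mu=\int_0^se^{-\mu u}y_u\,du+e^{-\mu s}\,T_\mu\circ\varphi_{-s}$$
then yields
$$\operatorname{dist}(T_{\mu_i}\circ\varphi_{-s},V)\le(1+1/\lambda_-)e^{-\delta t}\le e^{-2b_2\tau}.$$

Let $\ell$ be any linear functional of norm at most one that vanishes on $V$. The function $g(u)=\ell(y_{s+u})$ satisfies $|g|,|g'|\le H$, and its Laplace transform at $\mu$ is $\ell(T_\mu\circ\varphi_{-s})$. Proposition 5, with $w=2\tau$, gives $|g|\le c$ on $[0,2\tau]$. By duality, there are polynomials $p_u$ of degree at most $r'$ with
$$\|y_{s+u}-p_u\|\le c\quad\text{on }S',\qquad0\le u\le2\tau.$$

For $x\in S'$, consider the function $u\mapsto p_u(x)$. It is bounded by $H+c$ and depends linearly on the vector of monomials of $x$. These functions therefore lie in a ball of a normed space whose dimension is bounded in terms of $n$ and $r'$. Consequently, $S'$ splits into at most $C$ subsets on which every $p_u$ varies by at most $c$.

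On such a subset, every $y_{s+u}$ with $0\le u\le2\tau$ varies by at most $3c$. Since $\tau\ge w_0$ for large $t$, (9) shows that the image of the subset under $\varphi_{-s}$ has $d_\tau$-diameter at most $\delta_1$. By (5), a further splitting into $Ce^{\delta\tau/3}\rho^{-n}$ pieces completes stage $j+1$.

At stage $J$, every piece has $d_t$-diameter at most $\rho<\delta_0$, so it contains at most one point. Hence
$$|S|\le Ce^{\delta t/3}\rho^{-n(J+1)}=Ce^{2\delta t/3}\le e^{\delta t}.\qquad∎$$

*Proof of Theorem 2(c).* We may assume $h_{\rm top}>0$. Put $\nu=n$ for general cells and $\nu=1$ for boxes. Suppose that the set of slowest poles $\lambda$ for which some filter has exponent below $h_{\rm top}/(\nu\lambda)$ has positive outer measure.

By Proposition 1 and countable subadditivity, there are $r$, $\gamma$, $\varepsilon_0$, an interval $I$ with
$$\nu\gamma\lambda_+<h_{\rm top},\tag{10}$$
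and a set $E\subset I$ of outer measure $2\zeta>0$ with the following property. For all $\mu\in E$ and $\varepsilon<\varepsilon_0$, the set $\Omega$ is covered by at most $\varepsilon^{-\gamma}$ cells ($r$-cells or boxes), and on the part of $\Omega$ in each cell, $T_\mu$ is within $\varepsilon$ of a polynomial of degree at most $r$.

For every $K$, the set $E$ contains $K$ points that are $\zeta$-spread. Indeed, the intervals of radius $\zeta/K$ about a maximal $\zeta/K$-separated subset cover $E$.

Take $\delta>0$ small, $Z_t$ as in (4), and $\varepsilon=\frac12e^{-(\lambda_++\delta)t}$.

*General cells.* Choose $K=O(t)$ poles in $E$ as required by Proposition 6. Their covers involve at most $rK\varepsilon^{-\gamma}$ defining polynomials. Points of $Z_t$ with the same sign pattern share a cell in each of the $K$ covers, so there are at most $e^{\delta t}$ of them. Warren's bound gives
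$$e^{(h_{\rm top}-\delta)t}\le C(K\varepsilon^{-\gamma})^ne^{\delta t}.$$
For small $\delta$ and large $t$, this contradicts (10).

*Boxes.* We use the block decomposition familiar from range searching. Let $q=\lceil e^{\delta t/n}\rceil$, and fix $i_0$, independent of $t$, with $q^{i_0}\ge|Z_t|$. On each axis, sort the distinct coordinates of the points of $Z_t$. For each $0\le i\le i_0$, group them into consecutive blocks of $q^i$ values, the last possibly shorter. Call the intersection of $Z_t$ with a product of blocks a *standard set*.

Every run of consecutive values is a union of at most $2q(i_0+1)$ blocks. Thus the intersection of $Z_t$ with a box is a union of at most $Ce^{\delta t}$ standard sets. Each point lies in at most $\Sigma:=(i_0+1)^n$ standard sets.

For $\mu\in E$, decompose its boxes in this way. Call a standard set *large* if it has more than $e^{\delta t}$ points. The sets in the decomposition that are not large cover at most $C\varepsilon^{-\gamma}e^{2\delta t}$ points. By (10), this is at most $|Z_t|/2$ for small $\delta$ and large $t$. So at least half of $Z_t$ is covered by large standard sets on which $T_\mu$ is within $\varepsilon$ of a polynomial of degree at most $r$.

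Take $K$ from Proposition 6 with $\zeta/(2\Sigma)$ in place of $\zeta$, and choose $2\Sigma K$ poles in $E$ that are $\zeta$-spread. By double counting, some point of $Z_t$ is covered in this way for at least $\Sigma K$ poles. One large standard set containing that point therefore serves at least $K$ poles. Any $K$ of these poles are $\zeta/(2\Sigma)$-spread, which contradicts Proposition 6. ∎

### E. Networks of Bounded Depth

*Proof of Theorem 3, lower bound.* Fix $L$, and suppose that the bound fails on a set of poles of positive outer measure. As above, we obtain $I$, $E$ and $\gamma$ satisfying (10) with $\nu=nL$, together with an exponent $k$. For all $\mu\in E$ and $\varepsilon<\varepsilon_0$, the map $T_\mu$ is within $\varepsilon$ on $\Omega$ of a network with at most $L$ hidden layers, at most $\varepsilon^{-\gamma}$ neurons, and weights bounded by $\varepsilon^{-k}$. Choose $\delta$, $Z_t$, $\varepsilon$ and $K=O(t)$ poles as in the case of general cells.

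For any fixed $M$, the function tanh is within $\varepsilon^M$ on $\mathbb R$ of a piecewise polynomial with $O(\varepsilon^{-\delta})$ pieces and degree independent of $\varepsilon$. To construct it, use the constants $\pm1$ where $|u|>M\log(1/\varepsilon)$, and Taylor polynomials on equal subintervals elsewhere. Replace every activation in the $K$ networks by this function. Each layer amplifies errors by at most $C\varepsilon^{-\gamma-k}$, so the outputs change by at most $\varepsilon$ if $M$ is large enough.

Following [26], classify the inputs layer by layer, according to the piece used at each neuron of the $K$ networks. Within a class determined by the earlier layers, the next preactivations are polynomials of bounded degree. Comparing them with the breakpoints involves $O(K\varepsilon^{-\gamma-\delta})$ polynomials. By Warren's bound, there are at most $C(K\varepsilon^{-\gamma-\delta})^{nL}$ final classes.

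On the part of $Z_t$ in each class, all $K$ maps $T_{\mu_i}$ are within $2\varepsilon$ of polynomials of bounded degree. The constant $b_0$ constructed in Proposition 6 does not depend on that degree, so the proposition applies and gives
$$e^{(h_{\rm top}-\delta)t}\le C(K\varepsilon^{-\gamma-\delta})^{nL}e^{\delta t}.$$
This contradicts (10) for small $\delta$ and large $t$. Finally, take the union of the null sets over $L$. ∎

*Proof of Theorem 3, upper bound.* We use the following consequence of [27, Theorem 5.1]. On a fixed cube, a function of $C^k$ norm at most one is within $C_kG^{-(k-2)}$ in $C^1$ of a tanh network with two hidden layers, $O(G^n)$ neurons and weights polynomial in $G$, for all large integers $G$.

Let $J=\lfloor L/2\rfloor$ and $\tau=t/J$. Then
$$\mathcal T^t=\sum_{j=0}^{J-1}e^{Aj\tau}\,\mathcal T^\tau\circ(\varphi_{-\tau})^j.$$
Fix $\delta,M>0$ and take $G=\lceil e^{\Lambda\tau+\delta t}\rceil$. Work on a cube whose interior contains $\mathcal X$ and the support of $f$. By (3), networks of the above type approximate $\varphi_{-\tau}$ and $\mathcal T^\tau$ in $C^1$ with error at most $Ce^{2\Lambda\tau-(k-2)\delta t}$. This is at most $e^{-Mt}$ for large $k$ and $t$.

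Chain $J$ copies of these networks. Carry the partial sums through the layers with $u\mapsto e^{Mt}\tanh(e^{-Mt}u)$, which is within $O(e^{-2Mt})$ of the identity in $C^1$ on bounded sets. The exact maps have $C^2$ norms at most $Ce^{2\Lambda\tau}$. Hence the resulting network is within $Ce^{(C'-M)t}$ of $\mathcal T^t$ in $C^1$ on $\mathcal X$, where $C'$ does not depend on $M$.

Take $M\ge C'+\lambda$. By (7), the residual is at most $Ce^{-\lambda t}$. The network has $2J\le L$ hidden layers, $O(e^{n(\Lambda/J+\delta)t})$ neurons and weights $e^{O(t)}$. Set $t=\lambda^{-1}\log(C/\varepsilon)$ and let $\delta\to0$. ∎

## IV. Benchmark Systems

### A. Lorenz System

Consider
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=x_1(28-x_3)-x_2,\qquad\dot x_3=x_1x_2-\tfrac83x_3,\qquad y=x_1,$$
on a forward-invariant absorbing ellipsoid. The entropy is positive [28].

Two trajectories in $\Omega$ with the same past output have the same past $x_1$ and $x_2$. The difference $e$ of their third components satisfies $\dot e=-\frac83e$ and is bounded in backward time, so it vanishes. Assumption 2 therefore holds.

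Theorems 2(c) and 3 thus apply to this output without any perturbation. For almost every slowest pole, the certificate exponent is positive, as is the size exponent of tanh encoders of any fixed depth with polynomially bounded weights.

### B. Reverse Duffing and Van der Pol Oscillators

Planar flows have zero entropy on compact invariant sets. Hence $\alpha=0$ for both oscillators of [7], on every compact forward-invariant region. The Van der Pol oscillator shows that boxes can be strictly worse than curved cells.

**Proposition 7.** *Let $\mathcal X$ be the closed region bounded by the Van der Pol limit cycle, let $y=x_1$, and let $-\kappa<0$ be the nonzero Floquet exponent of the cycle. For all $\lambda$ outside a countable set, $\alpha_{\rm box}\ge\kappa/\lambda$, whereas $\alpha=0$.*

*Proof.* Here $\Omega=\mathcal X$. Near the cycle there are analytic phase–amplitude coordinates with $\dot\vartheta=\omega$ and $\dot d=-\kappa d$ [29]. We take $\omega>0$, and $d\ge0$ in $\mathcal X$. Expand $h=\sum_{k\ge0,\,l\in\mathbb Z}h_{kl}d^ke^{il\vartheta}$. The series
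$$S_\lambda=\sum_{k,l}\frac{h_{kl}\,d^ke^{il\vartheta}}{\lambda-k\kappa+il\omega}$$
is meromorphic in $\lambda$. Away from its poles, it is an analytic solution of $L_fS=-\lambda S+h$ near the cycle. Solving the homogeneous equation gives, for small $d>0$,
$$T_\lambda=S_\lambda+d^{\lambda/\kappa}\,c_\lambda\Big(\vartheta+\frac\omega\kappa\log d\Big),\tag{11}$$
with $c_\lambda$ continuous and $2\pi$-periodic.

Suppose that $c_\lambda\equiv0$ for uncountably many $\lambda>0$. The identity theorem then gives $T_\lambda=S_\lambda$ on $\operatorname{Re}\lambda>0$. Since $T_\lambda$ has no poles there, $h_{kl}=0$ for $k\ge1$. Then $x_1=h$ and $x_2=L_fh$ both depend only on $\vartheta$, which is impossible. Outside a countable set of poles, we therefore have $c_\lambda\not\equiv0$ and $\nu:=\lambda/\kappa\notin\mathbb Z$.

Fix such a pole and an integer $R\ge\max(r,\nu)$. The functions
$$F_\psi(u)=u^\nu c_\lambda\big(\psi+(\omega/\kappa)\log u\big),\qquad\psi\in[0,2\pi],$$
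form a compact family in $C[0,1]$. Each is nonzero and satisfies $F_\psi(qu)=q^\nu F_\psi(u)$ with $q=e^{-2\pi\kappa/\omega}$, so none is a polynomial. Their distance from the polynomials of degree at most $R$ is therefore bounded away from zero.

Choose a compact arc of the cycle that is nowhere tangent to a coordinate axis. In a cover by $N$ boxes, one box contains a subarc of length at least $1/(CN)$, and hence the rectangle spanned by its endpoints. That box contains a horizontal segment in $\mathcal X$ that starts on the cycle and has length $\ell=c/N$, where $c>0$ is any sufficiently small constant.

Parametrize this segment affinely by $u\in[0,1]$. On it, $S_\lambda$ is within $O(\ell^{R+1})$ of a polynomial of degree $R$. By (11), $T_\lambda-S_\lambda=(a\ell)^\nu(F_\psi+o(1))$ uniformly as $\ell\to0$, for some $\psi$ and some $a$ bounded above and away from zero.

By Proposition 1, an $(\varepsilon,r)$-certificate makes $T_\lambda$ polynomial to within $C\varepsilon$ on the segment. Hence $\ell^\nu\le C\varepsilon$, that is, $N\ge\varepsilon^{-\kappa/\lambda}/C$. ∎

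**Remark 4.** The authors of [7] report that their largest Van der Pol residuals often lie near the limit cycle. Formula (11) shows that the exact transformation is singular there for all but countably many poles. We have not determined whether their particular poles are exceptional.

## V. Conclusion

For smooth systems on compact forward-invariant sets and real diagonal filters, the optimal size exponent of a piecewise polynomial residual certificate is at most $h_{\rm top}/\lambda$, with equality for typical outputs. For a given backward distinguishable output and almost every slowest pole, the same ratio bounds the exponent of box certificates from below. Under those assumptions, positive entropy also limits the convergence order of tanh encoders with bounded depth and polynomially bounded weights.

Depth can reduce the size of the encoder, but no choice of encoder removes the entropy term from the number of cells. That term is lowered by making the slowest pole faster. Remaining problems are to remove the factor $n$ in Theorem 2(c), to treat complex poles, and to determine the cost of certifying the decoder.
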